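# Aggregation and Independent Parents: A Short Proof for the Markov Network and Markov Logic Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Poole, Buchman, Natarajan and Kersting: if a Boolean variable has independent parents, and the joint distribution has an undirected representation with no factor on two or more parents, then at most one parent has any effect. First we reduce this to the fact that two distinct lines have at most one common point. Second we recover the full theorem, including its form for Markov logic, with zeros allowed in the factors. Third we show how far the same argument extends.

## 1 Introduction

In a directed relational model, one variable can aggregate a whole population of others without altering their distribution. Poole et al. [2012, Section 5.1] proved that a Markov logic network [Richardson and Domingos, 2006] cannot do the same if each of its formulae concerns at most one individual. The theorem separates the two kinds of model for every aggregator that depends on its inputs, so it is worth knowing the simplest reason why it holds.

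Earlier work offers two routes to it:

- Poole et al. sum out all but two parents, and express the independence of this pair as a polynomial equation in ten table entries. They factor the polynomial, examine the ways it can vanish, and repeat the argument to remove the parents one at a time.
- The shortest route we know of in the literature goes through *weak transitivity* [Pearl, 1988; see also Becker et al., 2000]: if two variables are independent both marginally and given a Boolean variable, then one of them is independent of the Boolean variable. This follows from a covariance identity that goes back to Yule [1903]; Šimeček [2026, Lemma 3] gives a recent account.

Both routes compute the marginal distribution of a pair of parents. We use the conditional distribution of the child instead, which can be read off the factors without summing out any variable. Its two probabilities add to 1, and this forces the result.

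The linear algebra behind this is old. If a sum of two nonzero product tensors is a product tensor, the two summands are proportional in all but at most one factor [Westwick, 1967; see Lovitz and Petrov, 2021, for a generalization]. Our central step is a special case in which the sum is the constant 1, and we prove it directly. What we add is the reduction to this case. None of the results cited above is used in our proofs.

In what follows we treat the conditional probabilities first, then the joint distribution and Markov logic, and finally the assumptions that can be relaxed.

## 2 Some Basic Definitions

Let $Q,R_1,\dots,R_n$ be Boolean random variables, with $n\ge 1$. We call the $R_i$ the **parents**, and write $q$ and $\neg q$ for the two assignments to $Q$. In a relational model, $R_i$ is the instance of $R(x)$ for the $i$th individual.

A **directed aggregation model** is a distribution in which the parents are mutually independent:

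$$P(Q,R_1,\dots,R_n)=P(Q\mid R_1,\dots,R_n)\prod_i P(R_i). \tag{1}$$

The conditional probability is arbitrary, and the priors may differ from one another.

An **undirected model** gives a distribution as a normalized product of non-negative factors. If no factor contains more than one parent, collecting the factors gives

$$P(Q,R_1,\dots,R_n)=f(Q)\prod_i g_i(Q,R_i), \tag{2}$$

where $f$ includes the normalizing constant. The factors may contain zeros.

An assignment to some or all of the parents is **possible** if it has positive probability. We condition only on possible assignments. A parent $R_j$ **affects** $Q$ if two possible assignments to all the parents, differing only in $R_j$, give different values of $P(q\mid R_1,\dots,R_n)$.

Under (1), an assignment is possible exactly when each of its values is. We can therefore move between any two possible assignments by changing, one at a time, the parents on which they differ. Hence $P(q\mid R_1,\dots,R_n)$ is a function of just those parents that affect $Q$.

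## 3 Representing Conditional Probabilities

**Proposition 1.** *Suppose a distribution satisfies (1) and (2). If $R_j$ affects $Q$, then no other parent does.*

*Proof.* Dividing (2) by $\prod_i P(R_i)$ gives

$$P(Q\mid R_1,\dots,R_n)=f(Q)\prod_i \frac{g_i(Q,R_i)}{P(R_i)}. \tag{3}$$

Let $s\in\{T,F\}$ be the value of $R_j$, and let $y$ be a possible assignment to the other parents. Separating the $j$th term of (3) from the rest, we can write

$$P(q\mid s,y)=a_s u_y, \qquad P(\neg q\mid s,y)=b_s v_y .$$

These add to 1, so every point $(u_y,v_y)$ lies on both of the lines

$$a_T u+b_T v=1 \qquad\text{and}\qquad a_F u+b_F v=1 .$$

Since $R_j$ affects $Q$, we have $a_T\ne a_F$. The right-hand sides are both 1, so the equations are not proportional and the lines are distinct. Distinct lines share at most one point. Thus $u_y$, and with it $P(q\mid s,y)$, does not depend on $y$. □

Zeros need no separate treatment. Both values of $R_j$ are possible because $R_j$ affects $Q$, and we divide only by probabilities of possible values. Each equation does define a line: it has a solution, so its coefficients are not both zero.

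**Example 1.** In relational logistic regression [Poole et al., 2012], the probability of $q$ when $k$ parents are true is $\operatorname{sigmoid}(w_0+w_1k+w_2(n-k))$. If $w_1\ne w_2$ and the priors lie strictly between 0 and 1, every parent affects $Q$. For $n\ge2$, the model therefore has no representation of the form (2).

## 4 Representing Distributions

It remains to restate Proposition 1 in terms of the joint distribution. The next statement contains Propositions 1 and 2 of Poole et al. [2012, Section 5.1].

**Proposition 2.** *If a distribution satisfies (1) and (2), then for some $j$,*

$$P(Q,R_1,\dots,R_n)=P(Q\mid R_j)\prod_i P(R_i). \tag{4}$$

*In particular, $Q$ is independent of every $R_i$ with $i\neq j$.*

*Proof.* By Proposition 1, there is a $j$ such that no parent other than $R_j$ affects $Q$. Then $P(q\mid R_1,\dots,R_n)$ is a function of $R_j$ alone, so it equals $P(q\mid R_j)$, and (1) becomes (4). For $i\ne j$, the variable $R_i$ occurs in (4) only in the factor $P(R_i)$, so it is independent of the other variables. □

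Conversely, (4) has both of the forms (1) and (2), so the description is exact.

### 4.1 Markov Logic Networks

A **Markov logic network (MLN)** is a set of weighted formulae. Each grounding of a formula of weight $w$ contributes a factor that is $e^w$ where the grounding is true and 1 elsewhere. As in the setting of Poole et al., the formulae are built from $Q$ and $R$, without quantifiers or named individuals. The following is their Proposition 3.

**Proposition 3.** *Suppose $n\ge2$, and a distribution satisfying (1) is given by an MLN in which no formula has more than one logical variable. Then $Q,R_1,\dots,R_n$ are mutually independent.*

*Proof.* Grounding the MLN gives (2) with $g_1=\dots=g_n$, so the distribution is symmetric in the parents. If one parent affected $Q$, all of them would, contrary to Proposition 1. So none does, and (1) becomes $P(Q)\prod_iP(R_i)$. □

### 4.2 Comparison with the Covariance Argument

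To see what has been saved, consider the steps by which the covariance argument reaches (4), with true and false coded as 1 and 0:

(a) Set aside the case where $Q$ is deterministic, and renormalize (2) into the form $P(Q)\prod_iP(R_i\mid Q)$.

(b) Sum out all variables but two parents, and derive the identity

$$\operatorname{Cov}(R_i,R_k)=P(q)P(\neg q)\,\delta_i\delta_k \qquad (i\ne k),$$

where $\delta_i=P(R_i=1\mid q)-P(R_i=1\mid\neg q)$.

(c) Conclude from (1) that at most one $\delta_i$ is nonzero.

(d) Substitute this into the form found in (a), and apply Bayes' rule to obtain (4).

That argument is already much shorter than the original. It still reverses the direction of the model in (a), reverses it back in (d), and rests on a second-moment identity that has to be derived. The proof of Proposition 1 never conditions on $Q$, so it needs neither reversal and has no exceptional case. It also needs no such identity. Its only calculation is the division in (3), and it deals with all the other parents at once.

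## 5 Beyond the Simple Case

The parents need not be Boolean. If they have arbitrary finite ranges, let $T$ and $F$ in the proof of Proposition 1 stand for two values of $R_j$ that witness its effect on $Q$. Nothing else changes.

The parents need not be independent either, provided that adding $Q$ leaves their distribution intact. This is the requirement that Buchman and Poole [2015] study for wider classes of relational models. Let $P_0(R_1,\dots,R_n)$ be any strictly positive distribution, and suppose that

$$P_0(R_1,\dots,R_n)\,f(Q)\prod_i g_i(Q,R_i)$$

is a distribution whose marginal on the parents is still $P_0$. Dividing by $P_0$ gives $P(Q\mid R_1,\dots,R_n)=f(Q)\prod_i g_i(Q,R_i)$. With this in place of (3), the same proof shows that at most one parent affects $Q$.

The child, however, must be Boolean. With three values the two lines become planes, which can share many points.

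**Example 2.** Let $R_1$ and $R_2$ be independent fair coins. Let $Q$ be the least $i$ for which $R_i$ is true, or 0 if there is none. Each value of $Q$ is equivalent to a conjunction of conditions on single parents, so (2) holds with $f=1/4$ and with indicator functions for $g_1$ and $g_2$. Yet when both parents are false, changing either one changes $Q$.

## 6 Conclusion

When the parents are independent and no factor joins them, the conditional probabilities of $q$ and of $\neg q$ are both products with one term for each parent. A parent that affects $Q$ then imposes two independent linear equations on the two numbers contributed by all the other parents. This fixes both numbers, so no other parent has any effect. In Markov logic the parents are interchangeable, so once there are two of them, none has any effect.

## References

Becker, A., Geiger, D., and Meek, C. (2000). Perfect tree-like Markovian distributions. In *Proc. Sixteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.3834.

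Buchman, D. and Poole, D. (2015). Representing aggregators in relational probabilistic models. In *Proc. Twenty-Ninth AAAI Conference on Artificial Intelligence*.

Lovitz, B. and Petrov, F. (2021). A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann.

Poole, D., Buchman, D., Natarajan, S., and Kersting, K. (2012). Aggregation and population growth: The relational logistic regression and Markov logic cases. In *UAI-2012 Workshop on Statistical Relational AI*.

Richardson, M. and Domingos, P. (2006). Markov logic networks. *Machine Learning*, 62: 107–136.

Šimeček, P. (2026). Conditional-independence structures of four binary variables. arXiv:2612.43101.

Westwick, R. (1967). Transformations on tensor spaces. *Pacific Journal of Mathematics*, 23: 613–620.

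Yule, G. U. (1903). Notes on the theory of association of attributes in statistics. *Biometrika*, 2: 121–134.
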